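\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\L}{\mathbb{L}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\HH}{\mathcal{H}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]

\title{\textbf{Poissonian interactions with unobserved parents:\\ the minimax rate for the reproduction function}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{0.8\textwidth}
\noindent\textbf{Abstract:}
In the model of Poissonian interactions, each point of a homogeneous Poisson process (a parent) produces children according to a reproduction function $h$. We study the estimation of $h$, up to translation, when only the children are recorded, in a cube of $\R^d$ of volume $T$. This is the nonparametric estimation of the kernel of a Neyman--Scott process. We assume that $h$ is nonnegative, vanishes outside a known ball, has a mass bounded from below and belongs to a large enough Besov ball of regularity $\delta$. For fixed intensities of parents and orphans, we prove that the minimax $\L_2$ risk is of exact order
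\[(\ln T\,\ln\ln T)^{-\delta}\ \mbox{ if }\delta\geq1,\qquad \frac{(\ln\ln T)^{1-2\delta}}{\ln T}\ \mbox{ if }0<\delta\leq1,\]
in every dimension. One estimator, which uses neither $\delta$ nor the intensities, attains these rates. It fits a growing number of cumulants, and we show that a fixed number of them, known with polynomial accuracy, determines $h$ only at the rate $(\ln T)^{-\delta}$.
\end{minipage}
\end{center}

\section{Introduction}

A simple way to describe the action of one neuron on another is to let each spike of the first raise the firing rate of the second for a short time. Sansonnet and Tuleau-Malot \cite{STM} formalize this with two point processes. The points $U_i$ of a homogeneous Poisson process $N_p$ of intensity $\mu_p$ are the parents. Given the parents, the children form a Poisson process $N_c$ with intensity
\begin{equation}
x\longmapsto\mu_c+\sum_ih(x-U_i).\label{model}
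\end{equation}
The constant $\mu_c$ accounts for orphans, and the compactly supported function $h$ is the reproduction function. They test $h=0$ from both processes. In their simulations, two competitors that ignore the parents, the Kolmogorov--Smirnov test and the homogeneity test of \cite{FLRB}, have much less power.

This comparison raises the question of how much the children alone reveal about $h$. In practice there is often no choice, since most of the neurons that drive a recorded cell are not recorded themselves. Moreover, once the parents are erased, (\ref{model}) is the cluster process of Neyman and Scott \cite{NS}, a basic model of spatial statistics. We therefore work in $\R^d$, with parents in the whole space, and we observe only $N_c$, in a cube $W_T$ of volume $T$. Translating $h$ does not change the law of $N_c$, so the loss is
\[\rho(h,g)=\inf_{\tau\in\R^d}\|h-g(\cdot-\tau)\|_2.\]

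When the parents are recorded and $d=1$, the function $h$ is estimated at polynomial rates: see Sansonnet \cite{San} for wavelet thresholding, and Hoffmann and Trabs \cite{HT}, whose pointwise minimax rate is $T^{-\delta/(2\delta+1)}$ at the scale considered here. When they are not recorded, the usual practice is to fit a parametric kernel \cite{MW}. Recent work extracts particular features from low order statistics, such as a total parent intensity \cite{Tot} or the orientation of the clusters \cite{KTBW}. To our knowledge, the minimax rate for $h$ itself was not known.

Identifiability, on the other hand, is classical. The cumulants of $N_c$ are the autocorrelations of $h$. Together they determine an integrable function up to translation \cite{AK}, and the third one suffices under compact support \cite{BLW,YI,JK}. Quantitative results exist for two neighbouring problems. In deconvolution with repeated measurements, Li and Vuong \cite{LV} and Comte and Kappus \cite{CK} obtain rates when the characteristic functions do not vanish and have a prescribed decay. Capitao-Miniconi, Gassiat and Leh\'ericy \cite{CGL} remove such assumptions on the noise, but their target is the law of the signal, whereas $h$ plays the role of the noise. In multi-reference alignment, Bandeira, Niles-Weed and Rigollet \cite{BNR} show, for finite-dimensional signals, that gaps in the Fourier support force the use of high order moments.

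We determine the minimax rate over Besov balls of nonnegative functions with a known bounded support and a mass bounded from below, with no lower bound on the Fourier transform away from the origin. For regularity $\delta$, it is
\begin{equation}
r_T(\delta)=\left\{\begin{array}{ll}(\ln\ln T)^{1-2\delta}/\ln T&\mbox{if }0<\delta\leq1,\\[2pt](\ln T\,\ln\ln T)^{-\delta}&\mbox{if }\delta\geq1.\end{array}\right.\label{rate}
\end{equation}
Losing the parents thus turns a polynomial rate into a logarithmic one. The rate does not depend on the dimension. It has an elbow at $\delta=1$, below which the power of $\ln T$ no longer deteriorates. This range contains the irregular functions that motivate \cite{STM}; step functions, for instance, have regularity $1/2$, and $r_T(1/2)=1/\ln T$.

The difficulty lies in the phase of the Fourier transform $\hat h$. A family of $k+1$ children relates the phase at a frequency $\omega$ to the phases at $k$ frequencies adding up to $\omega$, and this relation is useful only if $\hat h$ is not too small at those frequencies. The largest families in $W_T$ have about $\ln T/\ln\ln T$ members. We show that the freedom to choose $k$ in this range lets the phase propagate up to frequencies of order $\ln T\ln\ln T$, and in general no further. For $\delta<1$, the higher frequencies are recovered separately, up to their own translation, and we show that the two translations can be nearly matched.

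Several classical ideas are used. The upper bound rests on the logarithmic integral of a bounded analytic function \cite{Gar}, on the comparison of laws through their moments by polynomial approximation (see for instance \cite{KV}), and on a pigeonhole choice of radius like the one made for Bohr sets in \cite{Bou}. The lower bound starts from the modulated band-limited functions that serve as counterexamples for triple correlations \cite{YI,JK}, and makes them compactly supported with the cutoffs of \cite[Section 1.3]{Hor}.

Section 2 defines the estimator and Section 3 states the results. Section 4 discusses their limits. All proofs are in Section 5.

\section{Description of the estimation procedure}

Let $\B$ be the closed Euclidean unit ball. We write $\hat h(\omega)=\int e^{i\omega\cdot x}h(x)\,dx$, and we denote by $P_\lambda$ the orthogonal projection of $\L_2(\R^d)$ onto the frequencies $|\omega|\leq\lambda$. For $\delta>0$ and $R\geq1$, let $\HH_\delta(R)$ be the set of functions $h\geq0$ that vanish outside $\B$ and satisfy
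\[\int h\geq1/R,\qquad\|h\|_2\leq R,\qquad\|h-P_\lambda h\|_2\leq R\lambda^{-\delta}\quad\mbox{for all }\lambda>0.\]
The last two conditions describe a ball of the Besov space $\mathcal{B}^\delta_{2,\infty}$. The parameter set is
\[\Theta_\delta(R)=\big\{(\mu_p,\mu_c,h):\ 1/R\leq\mu_p\leq R,\ 0\leq\mu_c\leq R,\ h\in\HH_\delta(R)\big\}.\]

\subsection{The empirical cumulant spectra}

A \emph{word} of length $k$ is a list $\w=(\omega_1,\ldots,\omega_k)$ of vectors of $\R^d$, called its letters. We put $\Sigma\w=\sum_b\omega_b$, and we call $\w$ \emph{balanced} if $\Sigma\w=0$. For a function $F$ on $\R^d$, we put $F[\w]=\prod_bF(\omega_b)$. If $\w$ is balanced, $\hat h[\w]$ is unchanged when $h$ is translated. Let
\[K_T=\left\lfloor\frac{\ln T}{100\ln\ln T}\right\rfloor,\]
and let $\mathcal{W}_T$ be the set of balanced words of length between $2$ and $K_T$ whose letters have norm at most $T$.

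Set $E_0=[0;1]^d$ and $E_1=[-2;3]^d$. Consider the cubes $E_1+7z$, $z\in\Z^d$, contained in $W_T$. Restricting $N_c$ to each of them and translating back to $E_1$ gives $n$ configurations, with $n$ of order $T$. They are independent and identically distributed, because they depend on disjoint sets of parents.

Given a word $\w$ of length $k$, let $\phi_1(x)=e^{i\omega_1\cdot x}\1_{E_0}(x)$ and $\phi_b(x)=e^{i\omega_b\cdot x}\1_{E_1}(x)$ for $b\geq2$. For a nonempty set $B\subset\{1,\ldots,k\}$, let $M_B$ be the sum of $\prod_{b\in B}\phi_b(x_b)$ over all lists $(x_b)_{b\in B}$ of distinct points of a configuration, and let $\bar M_B$ be its average over the $n$ configurations. We define
\begin{equation}
\tilde S(\w)=\sum_{\mathcal{P}}(-1)^{|\mathcal{P}|-1}(|\mathcal{P}|-1)!\prod_{B\in\mathcal{P}}\bar M_B,\label{defS}
\end{equation}
where $\mathcal{P}$ runs over the partitions of $\{1,\ldots,k\}$.

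\begin{prop}\label{prop_cum}
There is a constant $C=C(d,R)$ such that, for $T$ large and every parameter in $\Theta_\delta(R)$, with probability at least $1-CT^{-2}$,
\begin{equation}
\sup_{\w\in\mathcal{W}_T}\big|\tilde S(\w)-\mu_p\hat h[\w]\big|\leq\tfrac12T^{-1/4}.\label{good}
\end{equation}
\end{prop}

Words of lengths two and three therefore give $\mu_p$, $\int h$ and $|\hat h|$ at polynomial rates.

\subsection{The least energy estimator}

Fix a sequence which is dense, for the topology of $\R\times\L_2$, in the set of pairs $(\mu,g)$ with $\mu\geq0$, $g\geq0$ and $g=0$ outside $\B$. A term of this sequence is \emph{admissible} if
\[\|g\|_2\leq T\qquad\mbox{and}\qquad\sup_{\w\in\mathcal{W}_T}\big|\tilde S(\w)-\mu\hat g[\w]\big|\leq T^{-1/4}.\]
Let $(\tilde\mu,\tilde h)$ be the first admissible term whose energy $\|g\|_2^2$ is within $T^{-1/4}$ of the infimum over all admissible terms. If there is none, set $\tilde h=0$. This estimator does not involve $\delta$, $R$, $\mu_p$ or $\mu_c$.

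\section{Main theoretical results}

\subsection{The minimax rate}

Recall that $r_T(\delta)$ is defined in (\ref{rate}).

\begin{thm}\label{thm_upper}
Let $d\geq1$, $\delta>0$ and $R\geq1$. There is a constant $C=C(d,\delta,R)$ such that, for $T$ large,
\[\sup_{\Theta_\delta(R)}\E\big[\rho(h,\tilde h)\big]\leq C\,r_T(\delta).\]
\end{thm}

The next theorem shows that no estimator does better, even if the two intensities are known.

\begin{thm}\label{thm_lower}
Let $d\geq1$ and $\delta>0$. There are positive constants $R_0$ and $c$, depending only on $d$ and $\delta$, with the following property. Fix $\mu_p>0$ and $\mu_c\geq0$. For $T$ large, there exist two even functions $h_+,h_-\in\HH_\delta(R_0)$, depending on $T$, such that
\[\rho(h_+,h_-)\geq c\,r_T(\delta),\]
while the two laws of $N_c$ in $W_T$ are at total variation distance $O(1/T)$. Hence, for $R\geq R_0$ and $T$ large,
\[\inf_{\check h}\sup_{h\in\HH_\delta(R)}\E\big[\rho(h,\check h)\big]\geq\frac c4\,r_T(\delta),\]
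where the infimum is over all estimators. This remains true if the statistician is told which points are orphans and which points are siblings.
\end{thm}

The slow rate is therefore not caused by the overlap of the families. The functions $h_\pm$ also stay bounded in the Sobolev and H\"older spaces of order $\delta$, so the minimax rate is the same when a large enough ball of one of these spaces replaces the Besov ball.

\subsection{Cumulants of bounded order}

Since the third cumulant identifies $h$, one may wonder whether the higher ones are needed. For $K\geq3$, let $\varpi_K(\varepsilon)$ be the supremum of $\rho(h,g)$ over the pairs $h,g\in\HH_\delta(R)$ such that $|\hat h[\w]-\hat g[\w]|\leq\varepsilon$ for all balanced words of length between $2$ and $K$.

\begin{prop}\label{prop_fixed}
For fixed $K\geq3$, $\delta>0$ and $R\geq R_0$, the quantity $\varpi_K(\varepsilon)$ is of exact order $(\ln(1/\varepsilon))^{-\delta}$ as $\varepsilon\to0$.
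\end{prop}

Knowing a fixed number of cumulant spectra up to any negative power of $T$ thus leaves an uncertainty of order $(\ln T)^{-\delta}$. This is of larger order than $r_T(\delta)$ for every $\delta$, and even the power of $\ln T$ is worse when $\delta<1$.

\subsection{Functions without deep spectral gaps}

The worst case comes from functions whose Fourier transform is extremely small on long intervals. When this is excluded, the same estimator is much faster.

\begin{prop}\label{prop_poly}
Let $\gamma>0$ and $(\mu_p,\mu_c,h)\in\Theta_\delta(R)$. Assume that, for all $\lambda>0$ and all unit vectors $\theta$,
\begin{equation}
\frac1\lambda\int_0^\lambda\ln\frac{\hat h(0)}{|\hat h(t\theta)|}\,dt\leq\gamma\ln(2+\lambda).\label{nogap}
\end{equation}
Then $\E[\rho(h,\tilde h)]\leq CT^{-c}$ for $T$ large, where $c=c(d,\delta,\gamma)>0$ and $C=C(d,\delta,\gamma,R)$.
\end{prop}

Condition (\ref{nogap}) allows $\hat h$ to vanish. It holds for the Echelon functions of \cite{STM}, for which $|\hat h(t)|/\hat h(0)$ has the form $|\sin(at)/(at)|$. We have not optimized the exponent $c$.

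\section{Conclusion}

Without the parents, a compactly supported reproduction function remains identifiable up to translation, but its minimax rate over Besov balls is the logarithmic rate (\ref{rate}). Our estimator serves to establish this rate, and we do not claim that it can be computed efficiently.

Two restrictions should be kept in mind. First, the powers of $\ln\ln T$ rely on the compactness of the support, and we have not treated other tail conditions. Second, the functions of Theorem \ref{thm_lower} are even but, for $d\geq2$, not isotropic. The lower bound says nothing about isotropic kernels in these dimensions. For such kernels, three frequencies of equal norm and zero sum give $\mu_p\hat h(\omega)^3$ directly.

\section{Proofs}

We write $\ell=\ln T$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$, $\delta$ and $R$ and may change at each occurrence, and $T$ exceeds a threshold depending on the same quantities. Note that $\ell^{K_T}\leq T^{1/100}$ and $C^{K_T}=T^{o(1)}$. The autocorrelations of $h$ are
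\[A_k(x_1,\ldots,x_k)=\int\prod_{b=1}^kh(x_b-y)\,dy.\]
They vanish unless all the $x_b$ are within distance $2$ of $x_1$. For a balanced word $\w$ and any $x_1$, Fubini's theorem gives
\begin{equation}
\int e^{i\sum_b\omega_b\cdot x_b}A_k(x_1,\ldots,x_k)\,dx_2\cdots dx_k=\hat h[\w].\label{auto}
\end{equation}

\subsection{Proof of Proposition \ref{prop_cum}}

For $\phi$ bounded with bounded support, two applications of the exponential formula for Poisson processes give
\begin{equation}
\ln\E\prod_{x\in N_c}(1+\phi(x))=\mu_c\int\phi+\mu_p\int\Big(e^{\int\phi(x)h(x-y)dx}-1\Big)dy.\label{pgfl}
\end{equation}
So the factorial cumulant density of order $k\geq2$ is $\mu_pA_k$. By the formula expressing cumulants in terms of moments (see \cite[Chapter 5]{DVJ}) and by (\ref{auto}), replacing each $\bar M_B$ by $\E M_B$ in (\ref{defS}) yields exactly $\mu_p\hat h[\w]$.

Let $\nu$ be the number of points of a configuration, so that $|M_B|\leq\nu^{|B|}$. By (\ref{pgfl}), $\E e^\nu\leq C$, and hence $\E\nu^j\leq Cj!$. Put $y=3\ell$. With probability at least $1-CT^{-2}$, all $n$ configurations have at most $y$ points. Moreover, $|\E M_B|\leq y^{|B|}$, and by the Cauchy--Schwarz inequality
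\[\E\big[|M_B|\1_{\nu>y}\big]\leq C\sqrt{(2K_T)!}\;T^{-3/2}\leq T^{-1}.\]

The variables $M_B\1_{\nu\leq y}$ are bounded by $y^{K_T}\leq T^{1/100+o(1)}$. By Hoeffding's inequality, their average deviates from its mean by more than $T^{-1/3}$ with probability at most $4\exp(-T^{1/4})$. We apply this to all sets $B$ and all words of length at most $K_T$, balanced or not, whose letters lie in $T^{-1}\Z^d$ and have norm at most $T+1$. There are at most $\exp(C\ell^2)$ such choices. Rounding the letters of a word to this grid changes $M_B\1_{\nu\leq y}$ by at most $CK_Ty^{K_T}/T$. Consequently, with probability at least $1-CT^{-2}$,
\[|\bar M_B|\leq y^{|B|}\quad\mbox{and}\quad|\bar M_B-\E M_B|\leq2T^{-1/3}\qquad\mbox{for all }\w\in\mathcal{W}_T\mbox{ and all }B.\]
Since $\sum_{\mathcal{P}}(|\mathcal{P}|-1)!\leq k^k$, the error in (\ref{defS}) is then at most $2k^{k+1}y^kT^{-1/3}\leq T^{1/50-1/3+o(1)}$. This proves (\ref{good}).

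\subsection{Proof of Theorem \ref{thm_upper}}\label{sec_upper}

We begin with two definitions and two lemmas. Let $f$ and $g$ be probability densities on $\B$, with Fourier transforms $F$ and $G$, and let $0<\eta\leq1/16$.

We say that $f$ and $g$ are \emph{$(K,\eta)$-close} if $|F[\w]-G[\w]|\leq\eta$ for every balanced word of length between $2$ and $K$ whose letters have norm at most $1/\eta$.

We say that $f$ is \emph{$(K,D,\eta)$-linked} if, for every $\omega$ with $|\omega|\leq D$, there are at most $K$ numbers $t_b\in[\frac1{2K};\frac34]$ such that
\begin{equation}
\sum_bt_b=1\qquad\mbox{and}\qquad\prod_b|F(t_b\omega)|\geq\eta^{1/4}.\label{link}
\end{equation}

\begin{lem}\label{lem_link}
For every integer $J\geq1$, every probability density on $\B$ is $(2^J,D,\eta)$-linked with $D=J\ln(1/\eta)/144$.
\end{lem}

\begin{lem}\label{lem_pin}
Let $K\geq2$ and $K'\geq1$ be integers, and let $D\geq1$ satisfy $K^3D^2\leq\eta^{-1/4}$. Assume that $f$ is $(K,D,\eta)$-linked and that $f$ and $g$ are $(K+K',\eta)$-close. Translate $g$ so that it has the same mean as $f$. Then, for an absolute constant $C_0$,
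\[|F[\w]-G[\w]|\leq C_0\eta^{1/4}\]
for every word $\w$ of length at most $K'$, with letters of norm at most $1/\eta$, such that $|\Sigma\w|\leq D$.
\end{lem}

All lemmas are proved in Section \ref{sec_lemmas}. Since $\|\tilde h\|_2\leq T$, the complement of the event (\ref{good}) contributes at most $C/T$ to the risk. We work on this event from now on.

\paragraph{Step 1: normalization.}
Terms of the dense sequence that are close enough to $(\mu_p,h)$ are admissible. Hence
\begin{equation}
\|\tilde h\|_2^2\leq\|h\|_2^2+T^{-1/4},\qquad\sup_{\w\in\mathcal{W}_T}\big|\mu_p\hat h[\w]-\tilde\mu\,\widehat{\tilde h}[\w]\big|\leq2T^{-1/4}.\label{fit}
\end{equation}
Let $m=\int h\in[1/R;C]$ and $\tilde m=\int\tilde h$. Words whose letters are all zero give $|\mu_pm^k-\tilde\mu\tilde m^k|\leq2T^{-1/4}$. The cases $k=2,3$ imply $|m-\tilde m|\leq CT^{-1/4}$. Put $f=h/m$ and $g=\tilde h/\tilde m$. As $|G|\leq1$, we get $\mu_pm^k|F[\w]-G[\w]|\leq4T^{-1/4}$ for the words of length $k$ in $\mathcal{W}_T$. Since $\mu_pm^k\geq R^{-k-1}$, the densities $f$ and $g$ are $(K_T,\eta)$-close with
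\[\eta=T^{-1/5}.\]

By (\ref{fit}), $\|g\|_2^2\leq\|f\|_2^2+\eta$. The words $(\omega,-\omega)$ give $\big||F(\omega)|^2-|G(\omega)|^2\big|\leq\eta$ for $|\omega|\leq1/\eta$. By Plancherel's formula,
\begin{equation}
\|g-P_\lambda g\|_2^2\leq\|f-P_\lambda f\|_2^2+2\eta\lambda^d\leq C\lambda^{-2\delta}+2\eta\lambda^d\qquad(1\leq\lambda\leq1/\eta).\label{tail}
\end{equation}
Finally, $\rho(h,\tilde h)\leq C\rho(f,g)+CT^{-1/4}$, so it is enough to bound $\rho(f,g)$. We translate $g$ so that it has the same mean as $f$.

\paragraph{Step 2: low frequencies, and the case $\delta\geq1$.}
Choose $J$ with $K_T/4<2^J\leq K_T/2$, and let
\[D=J\ln(1/\eta)/144,\]
which is of order $\ell\ln\ell$. Lemmas \ref{lem_link} and \ref{lem_pin} give
\begin{equation}
|F[\w]-G[\w]|\leq C_0T^{-1/20}\label{pin}
\end{equation}
for all words of length at most $K_T/2$ with letters of norm at most $1/\eta$ and $|\Sigma\w|\leq D$. Words of length one give $\|P_D(f-g)\|_2\leq CD^{d/2}\eta^{1/4}$. With (\ref{tail}), this yields
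\begin{equation}
\rho(f,g)\leq C\big(D^{-\delta}+D^{d/2}\eta^{1/4}\big).\label{smooth}
\end{equation}
The theorem follows for $\delta\geq1$. In the remaining steps, $0<\delta<1$.

\paragraph{Step 3: words with larger sums.}
Let $L=\lfloor c_0K_T\rfloor$, where $c_0=c_0(d,\delta)\leq1/(2d+2)$ is fixed in Step 4. Put $D_1=D/d$ and $\Lambda=D_1/L$, so that $\Lambda$ is of order $(\ln\ell)^2$. Consider the compact set
\[\mathcal{L}=\Lambda\B\ \cup\ \big\{\omega:\ |\omega|\leq D_1,\ |F(\omega)|\geq D^{-d-1}\big\}.\]
Choose $\xi_1,\ldots,\xi_d\in\mathcal{L}$ maximizing $|\det(\xi_1,\ldots,\xi_d)|$. They form a basis, and by Cramer's rule every point of $\mathcal{L}$ has coordinates in $[-1;1]$ in this basis.

Let $\w$ be a word of length at most $L$, with letters of norm at most $1/\eta$, such that $\Sigma\w=\sum_ja_j\xi_j$ with all $|a_j|\leq L$. We claim that
\begin{equation}
|F[\w]-G[\w]|\leq T^{-1/20}D^{C_1L},\qquad C_1=d(d+1)+1.\label{pin2}
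\end{equation}
If $|\xi_j|\leq\Lambda$, set $n_j=0$. Otherwise, let $n_j$ be $a_j$ rounded towards zero. In both cases $|(a_j-n_j)\xi_j|\leq D_1$. Let $\w'$ consist of $|n_j|$ copies of $-\mathrm{sign}(n_j)\xi_j$ for each $j$. The concatenation of $\w$ and $\w'$ has length at most $(d+1)L\leq K_T/2$ and a sum of norm at most $D$, so (\ref{pin}) applies to it. It also applies to each letter of $\w'$. As $|F|$ and $|G|$ are at most $1$,
\[|F[\w']|\,\big|F[\w]-G[\w]\big|\leq\big|F[\w]F[\w']-G[\w]G[\w']\big|+\big|F[\w']-G[\w']\big|\leq(1+dL)C_0T^{-1/20}.\]
Since $|F[\w']|\geq D^{-d(d+1)L}$, the claim follows.

For $s\in\R^d$, define $t(s)\in\R^d$ by $\xi_j\cdot t(s)=s_j/L$ for all $j$. The map $t$ is linear, and
\begin{equation}
|\omega\cdot t(s)|\leq|s|_1/L\quad\mbox{for }\omega\in\mathcal{L},\qquad|t(s)|\leq|s|_1/(L\Lambda),\label{shift}
\end{equation}
where $|s|_1=\sum_j|s_j|$. The second bound follows from the first because $\Lambda\B\subset\mathcal{L}$. Let $\mathcal{T}_s$ denote the translation of functions by $t(s)$.

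\paragraph{Step 4: high frequencies.}
Let $\Omega=D^{1/\delta}$ and
\[u=(P_\Omega-P_{D_1})f,\qquad v=(P_\Omega-P_{D_1})g,\qquad X(s)=\|\mathcal{T}_su-u\|_2,\qquad Y(s)=\|\mathcal{T}_sv-u\|_2.\]
By (\ref{tail}), $\|u\|_2$ and $\|v\|_2$ are at most $\sigma/2$, where $\sigma=CD^{-\delta}\leq1$ and $C\geq1$. So $X$ and $Y$ take values in $[0;\sigma]$.

Fix a probability density $\kappa$ in the Schwartz class, positive on $[-1;1]^d$, whose Fourier transform vanishes outside $[-1;1]^d$. One may take a multiple of $|\hat\chi_0|^2$, with $\chi_0\geq0$ smooth and supported in $[-\frac1{2d};\frac1{2d}]^d$. We also write $\kappa$ for the corresponding measure. We compare the laws of $X$ and $Y$ under $\kappa$, starting from
\[\langle\mathcal{T}_sv,u\rangle=(2\pi)^{-d}\int_{D_1<|\omega|\leq\Omega}e^{i\omega\cdot t(s)}G(\omega)\overline{F(\omega)}\,d\omega.\]
Raise this identity to a power $k\leq L$ and integrate against $\kappa$. A word with sum $\sum_ja_j\xi_j$ receives the weight $\hat\kappa(a/L)$, which is zero unless all $|a_j|\leq L$. The same computation applies with $u$ in place of $v$. By (\ref{pin2}),
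\[\Big|\int\big(\langle\mathcal{T}_su,u\rangle^k-\langle\mathcal{T}_sv,u\rangle^k\big)\,d\kappa(s)\Big|\leq\Omega^{dk}\,T^{-1/20}D^{C_1L}.\]
Now $X^2=2\|u\|_2^2-2\langle\mathcal{T}_su,u\rangle$. The function $2\|u\|_2^2-2\langle\mathcal{T}_sv,u\rangle$ is bounded by $1$ and differs from $Y^2$ by $\big|\|u\|_2^2-\|v\|_2^2\big|\leq\eta\Omega^d$. The binomial formula gives
\[\Big|\int(X^{2k}-Y^{2k})\,d\kappa\Big|\leq(3\Omega^d)^k\,T^{-1/20}D^{C_1L}+k\eta\Omega^d\qquad(k\leq L).\]

Let $Q$ be an even polynomial of degree at most $2L$ with $|Q|\leq2$ on $[-1;1]$. By Bernstein's bound on the growth of polynomials, $|Q|\leq2(1+\sqrt2)^{2L}$ on the unit circle, so its coefficients are at most $2\cdot9^L$ in modulus. Hence, for a constant $C_2=C_2(d,\delta)$ independent of $c_0$,
\begin{equation}
\Big|\int\big(Q(X/\sigma)-Q(Y/\sigma)\big)\,d\kappa\Big|\leq T^{-1/20}D^{C_2L}.\label{poly}
\end{equation}
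We now fix $c_0=\min\{1/(2d+2),1/C_2\}$. Since $D\leq\ell^2$, we have $D^{C_2L}\leq T^{1/50}$, and the right-hand side of (\ref{poly}) is at most $T^{-3/100}$.

Jackson's theorem \cite[Chapter 7]{DL} states that a function $\varphi$ of class $\mathcal{C}^p$ on $[-1;1]$ is within uniform distance $C(p)N^{-p}\|\varphi^{(p)}\|_\infty$ of a polynomial of degree at most $N$, for $N>p$. Let $\chi$ be smooth and even, with $\1_{[-1;1]}\leq\chi\leq\1_{[-2;2]}$. We apply the theorem to $\varphi(x)=\chi(\sigma x/r)$ with $N=2L$ and $r\geq D^{-1-\delta/2}$, and we keep the even part of the polynomial. Since $D/L$ is of order $(\ln\ell)^2$, we have $\sigma/(rL)\leq D^{-\delta/4}$. The approximation error is therefore smaller than any fixed negative power of $D$. With (\ref{poly}), we obtain, for $T$ large,
\begin{equation}
\kappa(X\leq r)\leq\kappa(Y\leq2r)+D^{-d(2+1/\delta)-1}\qquad\mbox{for all }r\geq D^{-1-\delta/2}.\label{compare}
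\end{equation}
In addition, $X(s)\leq\Omega|t(s)|\,\|u\|_2\leq D^{1/\delta}|s|_1$. These two facts are enough to align $u$ and $v$.

\begin{lem}\label{lem_align}
Let $0<\delta<1$. Assume that $X(s)\leq D^{1/\delta}|s|_1$ for all $s$ and that (\ref{compare}) holds. There is a constant $M=M(d,\delta)$ such that, for $D$ large, some $s$ with $|s|_1\leq M$ satisfies $Y(s)\leq2/D$.
\end{lem}

\paragraph{Step 5: the cost of the alignment at low frequencies.}
Let $s$ be given by Lemma \ref{lem_align}. Then
\[\|\mathcal{T}_sg-f\|_2\leq\|P_{D_1}(\mathcal{T}_sf-f)\|_2+\|P_{D_1}(g-f)\|_2+Y(s)+\|f-P_\Omega f\|_2+\|g-P_\Omega g\|_2.\]
Each of the last four terms is at most $C/D$. For the first one, we use (\ref{shift}) on $\mathcal{L}$ and the bound $|F|<D^{-d-1}$ on the rest of $D_1\B$:
\begin{align*}
\|P_{D_1}(\mathcal{T}_sf-f)\|_2^2&\leq\frac{M^2}{L^2\Lambda^2}(2\pi)^{-d}\int\min(|\omega|,\Lambda)^2|F(\omega)|^2\,d\omega+CD^{-2}\\
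&=\frac{M^2}{L^2\Lambda^2}\int_0^\Lambda2\lambda\,\|f-P_\lambda f\|_2^2\,d\lambda+CD^{-2}\ \leq\ C\frac{\Lambda^{-2\delta}}{L^2}+CD^{-2}.
\end{align*}
The last inequality uses $\delta<1$. Since $1/D\leq\Lambda^{-\delta}/L$, we conclude that $\rho(f,g)\leq C\Lambda^{-\delta}/L$. This is of order $(\ln\ell)^{1-2\delta}/\ell$, and Theorem \ref{thm_upper} is proved.

\subsection{Proof of Theorem \ref{thm_lower}}

Fix a smooth even probability density $\beta$ supported in $\B/2$, and let $e_1$ be the first basis vector. Given $a_1,\ldots,a_N>0$ with sum $1/2$, let $h_0$ be the convolution of $\beta$ with the uniform laws on the segments $[-a_je_1;a_je_1]$, $1\leq j\leq N$. It is a smooth even probability density on $\B$, and $|\hat h_0|\leq|\hat\beta|$. Differentiating an average over a segment in the direction $e_1$ gives a difference quotient, so
\begin{equation}
\|\partial_1^jh_0\|_\infty\leq\frac{\|\beta\|_\infty}{a_1\cdots a_j}\qquad(0\leq j\leq N).\label{cutoff}
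\end{equation}
For an integer $q\geq2$ and a real number $\Lambda\geq1$, put $D=q\Lambda$ and
\[h_\pm(x)=h_0(x)\Big(1+\Lambda^{-\delta}\cos(\Lambda e_1\cdot x)\pm D^{-\delta}\cos(De_1\cdot x)\Big).\]
We denote by $m_\pm$ and $A_k^\pm$ the masses and the autocorrelations of $h_\pm$.

\begin{lem}\label{lem_pair}
There are positive constants $\Lambda_0$, $R_0$ and $c$, depending only on $d$ and $\delta$, such that the following holds for $\Lambda\geq\Lambda_0$.

\emph{(i)} The functions $h_\pm$ belong to $\HH_\delta(R_0)$, their masses are at most $2$, and
\[\rho(h_+,h_-)\geq c\,\Lambda^{-\delta}q^{-\max(1,\delta)}.\]

\emph{(ii)} For $1\leq k\leq q/2$,
\[\|A_k^+-A_k^-\|_\infty\leq2^{k+d+1}\Big(\frac2D\Big)^N\Gamma_k,\qquad\mbox{where}\quad\Gamma_k=\sup_{x_1,\ldots,x_k}\Big\|\partial_1^N\prod_{b=1}^kh_0(x_b-\cdot)\Big\|_\infty.\]
\end{lem}

With $H_N=\sum_{j\leq N}1/j$, we choose
\[N=\lceil2\ell\rceil,\qquad a_j=\frac1{2jH_N},\qquad q=\Big\lceil\frac{6\ell}{\ln\ell}\Big\rceil,\qquad D=8eNH_N.\]
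Then $\Lambda=D/q$ is of order $(\ln\ell)^2$, and (i) gives $\rho(h_+,h_-)\geq c\,r_T(\delta)$. By (\ref{cutoff}), $\|\partial_1^jh_0\|_\infty\leq\|\beta\|_\infty\,j!\,(2H_N)^j$. The factorials cancel those of Leibniz's formula, so that
\[\Gamma_k\leq\|\beta\|_\infty^k\,N!\,(2H_N)^N\binom{N+k-1}{N}\leq(2\|\beta\|_\infty)^k(4NH_N)^N.\]
Hence (ii) gives
\begin{equation}
\|A_k^+-A_k^-\|_\infty\leq C^ke^{-N}\leq C^kT^{-2}\qquad(1\leq k\leq q/2).\label{match}
\end{equation}
For $k=1$, this reads $|m_+-m_-|\leq CT^{-2}$.

Call a family the set of children of one parent. By the marking and mapping theorems, the nonempty families form a Poisson process on the finite subsets of $\R^d$, independent of the orphans. Its intensity on the sets of $k$ points is
\[\frac{\mu_p}{k!}\,e^{-m_\pm}A_k^\pm(x_1,\ldots,x_k)\,dx_1\cdots dx_k.\]
The observation, with or without the sibling information, is a function of the orphans and of the families that meet $W_T$. By coupling their common part, two Poisson processes are at total variation distance at most the $\L_1$ distance between their intensities. By symmetry and translation invariance of $A_k^\pm$, the distance between the two laws is thus at most
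\[\mu_pT\sum_{k\geq1}\frac1{(k-1)!}\int\big|e^{-m_+}A_k^+-e^{-m_-}A_k^-\big|(0,x_2,\ldots,x_k)\,dx_2\cdots dx_k.\]
The functions $A_k^\pm(0,\cdot)$ have integral $m_\pm^k\leq2^k$ and vanish outside a set of volume $4^{d(k-1)}$. By (\ref{match}), the terms with $k\leq q/2$ contribute at most $C\mu_p/T$. The others contribute at most
\[\mu_pT\sum_{k>q/2}\frac{2^{k+1}}{(k-1)!}=\mu_pT^{-2+o(1)},\]
by Stirling's formula. The total variation distance $\mathrm{TV}$ is therefore $O(1/T)$.

Finally, $\rho$ satisfies the triangle inequality. So the risks of any estimator at $h_+$ and at $h_-$ add up to at least $\rho(h_+,h_-)(1-\mathrm{TV})$, which proves Theorem \ref{thm_lower}.

\subsection{Proof of Proposition \ref{prop_fixed}}

Here the constants may also depend on $K$. Consider a pair occurring in the definition of $\varpi_K(\varepsilon)$. As in Step 1 of Section \ref{sec_upper}, the two masses differ by at most $C\varepsilon$, and the two normalized densities are $(3,\eta)$-close with $\eta=C\varepsilon$. We apply Lemma \ref{lem_link} with $J=1$, and Lemma \ref{lem_pin} with its two integers equal to $2$ and $1$. Both functions have regularity $\delta$, so (\ref{smooth}) holds with $D=\ln(1/\eta)/144$. This is the upper bound.

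For the lower bound, we use Lemma \ref{lem_pair} with $N=\lceil2\ln(1/\varepsilon)\rceil$, $a_j=1/(2N)$, $q=2K$ and $\Lambda=2eN$. By (\ref{cutoff}) and Leibniz's formula, $\Gamma_k\leq\|\beta\|_\infty^k(2kN)^N$. Thus $\|A_k^+-A_k^-\|_\infty\leq Ce^{-N}$ for $k\leq K$. By (\ref{auto}), the pair $h_\pm$ satisfies the constraint for $\varepsilon$ small, and (i) gives $\rho(h_+,h_-)\geq cN^{-\delta}$.

\subsection{Proof of Proposition \ref{prop_poly}}

We keep the notation of Step 1 of Section \ref{sec_upper}. If $t$ is uniform on $[\frac14;\frac34]$, then by (\ref{nogap}) the mean of $-\ln|F(t\omega)F((1-t)\omega)|$ is at most $4\gamma\ln(2+|\omega|)$. Let $D=\eta^{-a}$ with $a=\min\{1/(20\gamma),1/(10d)\}$. For $T$ large, $f$ is $(2,D,\eta)$-linked and $8D^2\leq\eta^{-1/4}$. Lemma \ref{lem_pin} and (\ref{tail}) then give (\ref{smooth}) with this value of $D$. Both terms of (\ref{smooth}) are negative powers of $T$.

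\subsection{Proof of lemmas}\label{sec_lemmas}

\subsubsection{Proof of Lemma \ref{lem_link}}

For $\omega=0$, take $t_1=t_2=1/2$. Otherwise write $\omega=r\theta$ with $r=|\omega|$, and let $\psi(t)=-\ln|F(t\theta)|$. This function is even and nonnegative.

The function $\Phi(z)=\int e^{iz(1+\theta\cdot x)}f(x)\,dx$ is entire and bounded by $1$ in the upper half-plane, and $\Phi(i)\geq e^{-2}$. Every bounded analytic function in this half-plane satisfies (see \cite[Chapter II]{Gar})
\[\ln|\Phi(i)|\leq\frac1\pi\int_\R\frac{\ln|\Phi(t)|}{1+t^2}\,dt.\]
Hence $\int_\R\psi(t)(1+t^2)^{-1}dt\leq2\pi$. For $|t|\leq1$, we have $|F(t\theta)|\geq1-t^2/2\geq e^{-t^2}$. Therefore
\[\int_0^\infty\frac{\psi(t)}{t^2}\,dt\leq1+2\pi<8.\]

For $1\leq j\leq J$, let $r_j=2^{-j}r$ and $I_j=[r_j/2;3r_j/2]$. Given $t\in I_j$, we split $\omega$ into $2^{j-1}$ copies of $t\theta$ and $2^{j-1}$ copies of $(2r_j-t)\theta$. The corresponding proportions lie in $[2^{-J-1};3/4]$. The cost of the splitting, namely minus the logarithm of the product in (\ref{link}), is $2^{j-1}(\psi(t)+\psi(2r_j-t))$. Its average over $t\in I_j$ is
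\[\frac{r}{r_j^2}\int_{I_j}\psi(t)\,dt\leq\frac{9r}4\int_{I_j}\frac{\psi(t)}{t^2}\,dt.\]
No point belongs to more than two intervals $I_j$, so these $J$ averages add up to at most $36r$. Some splitting thus has cost at most $36r/J$, which is at most $\frac14\ln(1/\eta)$ when $r\leq D$.

\subsubsection{Proof of Lemma \ref{lem_pin}}

The translation of $g$ does not affect closeness. Let
\[\mathcal{S}=\{\omega:\ |\omega|\leq D,\ |F(\omega)|\geq\eta^{1/4}\}.\]
This set contains $\B$, on which $|F|\geq1/2$. On $\mathcal{S}$, put $Z=G/F$. The word $(\omega,-\omega)$ gives $\big||Z|^2-1\big|\leq\sqrt\eta$. So $Z$ does not vanish, and we may define $\vartheta=|\arg Z|\in[0;\pi]$. We use the facts that $|\arg z|\leq\pi|z-1|$ for $z\neq0$, and that $|\arg|$ is subadditive under products. If $\omega\in\mathcal{S}$ is the sum of at most $K$ points $\omega_b\in\mathcal{S}$, the balanced word formed by $-\omega$ and the $\omega_b$ gives
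\begin{equation}
\vartheta(\omega)\leq\sum_b\vartheta(\omega_b)+\frac{\pi\eta}{|F(\omega)|\prod_b|F(\omega_b)|}.\label{subadd}
\end{equation}

First let $|\omega|\leq1$. The two densities have the same mean, and their variances in any direction are at most $1$. Hence $|F(\omega)-G(\omega)|\leq|\omega|^2$ and $\vartheta(\omega)\leq2\pi|\omega|^2$. By (\ref{subadd}), $\vartheta(\omega)\leq2\vartheta(\omega/2)+8\pi\eta$. Iterating $j$ times, with $\eta^{-1/2}/2\leq2^j\leq\eta^{-1/2}$, we get
\begin{equation}
\vartheta(\omega)\leq2\pi2^{-j}+8\pi2^j\eta\leq12\pi\sqrt\eta\qquad(|\omega|\leq1).\label{base}
\end{equation}

Next let $a=48\pi K^2\sqrt\eta$. We show that $\vartheta(\omega)\leq a|\omega|^2$ for all $\omega\in\mathcal{S}$ with $1/(2K)\leq|\omega|\leq(4/3)^j$, by induction on $j\geq0$. The case $j=0$ follows from (\ref{base}). If $1<|\omega|\leq(4/3)^{j+1}$, split $\omega$ as in (\ref{link}). Each piece $t_b\omega$ belongs to $\mathcal{S}$, because all the factors in (\ref{link}) are at most $1$. Its norm lies between $1/(2K)$ and $(4/3)^j$. By (\ref{subadd}),
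\[\vartheta(\omega)\leq a|\omega|^2\sum_bt_b^2+\pi\sqrt\eta\leq\tfrac34a|\omega|^2+\pi\sqrt\eta\leq a|\omega|^2.\]
Together with (\ref{base}) and the bound on $|Z|$, this gives $|Z-1|\leq152K^2D^2\sqrt\eta$ on $\mathcal{S}$.

Finally, let $\w$ be as in the statement, and let $\w'$ be the word obtained by splitting $-\Sigma\w$ as in (\ref{link}). Its letters belong to $\mathcal{S}$, so
\[|Z[\w']-1|\leq\exp(152K^3D^2\sqrt\eta)-1\leq\exp(152\eta^{1/4})-1.\]
The concatenation of $\w$ and $\w'$ is balanced and has length at most $K+K'$. Dividing the corresponding closeness inequality by $|F[\w']|\geq\eta^{1/4}$ gives $\big|F[\w]-G[\w]Z[\w']\big|\leq\eta^{3/4}$. Since $|G[\w]|\leq1$, the lemma follows.

\subsubsection{Proof of Lemma \ref{lem_align}}

Let $V(r)\leq2^d$ be the volume of $\{s\in[-1;1]^d:X(s)\leq r\}$. Put $r_0=D^{-1-\delta/2}$ and $p=d(2+1/\delta)$. The bound on $X$ gives $V(r_0)\geq(r_0D^{-1/\delta}/d)^d\geq D^{-p}$ for $D$ large.

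Let $j_0=\lfloor\log_4D^{\delta/2}\rfloor$. The product of the ratios $V(4^{j+1}r_0)/V(4^jr_0)$, $0\leq j<j_0$, is at most $2^dD^p$. As $j_0$ is of order $\ln D$, one of these ratios is bounded by a constant $C_3=C_3(d,\delta)$. So there is $r\in[r_0;1/D]$ with
\[V(4r)\leq C_3V(r)\qquad\mbox{and}\qquad V(r)\geq D^{-p}.\]

Since $Y(s)=\|v-\mathcal{T}_{-s}u\|_2$, the triangle inequality gives $X(s-s')\leq Y(s)+Y(s')$. Hence the part of $\{Y\leq2r\}$ inside any cube $z+[0;1]^d$ is contained in a translate of $\{s\in[-1;1]^d:X(s)\leq4r\}$, and has volume at most $C_3V(r)$.

Let $\kappa_0>0$ be the minimum of $\kappa$ on $[-1;1]^d$. Choose $M_0=M_0(d,\delta)$ such that
\[C_3\sum_{z\in\Z^d,\ |z|_1>M_0}\ \sup_{z+[0;1]^d}\kappa\ \leq\ \kappa_0/2.\]
Suppose that $\{Y\leq2r\}$ meets no cube with $|z|_1\leq M_0$. Then (\ref{compare}) gives
\[\kappa_0V(r)\leq\kappa(X\leq r)\leq\tfrac12\kappa_0V(r)+D^{-p-1},\]
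which contradicts $V(r)\geq D^{-p}$ for $D$ large. The lemma holds with $M=M_0+d$.

\subsubsection{Proof of Lemma \ref{lem_pair}}

The constants in this proof depend only on $d$ and $\delta$.

(i) For $\Lambda$ large, $\Lambda^{-\delta}+D^{-\delta}\leq1/2$. Then $h_\pm\geq0$ and $1/2\leq m_\pm\leq2$. We have
\[\hat h_\pm(\omega)=\hat h_0(\omega)+\frac{\Lambda^{-\delta}}2\big(\hat h_0(\omega+\Lambda e_1)+\hat h_0(\omega-\Lambda e_1)\big)\pm\frac{D^{-\delta}}2\big(\hat h_0(\omega+De_1)+\hat h_0(\omega-De_1)\big).\]
Since $|\hat h_0|\leq|\hat\beta|$ and $\hat\beta$ decreases rapidly, $\int(1+|\omega|)^{2\delta}|\hat h_\pm(\omega)|^2d\omega\leq C$. This gives $h_\pm\in\HH_\delta(R_0)$. The H\"older norms of order $\delta$ are bounded too, because each derivative of $h_0$ is bounded by the supremum of the same derivative of $\beta$.

Let $\tau\in\R^d$ and $\zeta=e^{i\Lambda e_1\cdot\tau}$. The function $\Delta=h_+-h_-(\cdot-\tau)$ vanishes outside two unit balls, so $\|\hat\Delta\|_\infty\leq C\|\Delta\|_2$. As $D-\Lambda\geq D/2$, the formula above gives
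\begin{align*}
\hat\Delta(\Lambda e_1)&=\big(\tfrac12\Lambda^{-\delta}+O(\Lambda^{-\delta-2})\big)(1-\zeta)+O(D^{-\delta-2}),\\
\hat\Delta(De_1)&=\tfrac12D^{-\delta}(1+\zeta^q)+O(D^{-\delta-2}).
\end{align*}
Since $2\leq q|1-\zeta|+|1+\zeta^q|$, either $|1-\zeta|\geq1/q$ or $|1+\zeta^q|\geq1$. Therefore
\[\|\Delta\|_2\geq c\min\big(\Lambda^{-\delta}/q,\ D^{-\delta}\big)-CD^{-\delta-2}.\]
The minimum equals $\Lambda^{-\delta}q^{-\max(1,\delta)}$ and is at least $D^{-\delta-1}$. This proves (i) for $\Lambda$ large.

(ii) In the integral defining $A_k^\pm$, write the cosines as sums of exponentials and expand the product. Each term is a coefficient times
\[\int e^{i(j\Lambda+j'D)e_1\cdot y}\prod_{b=1}^kh_0(x_b-y)\,dy,\]
with integers $|j|,|j'|\leq k$, and the moduli of the coefficients add up to at most $2^k$. The terms containing an even number of factors of frequency $\pm D$ are the same for $h_+$ and $h_-$. In the other terms $j'$ is odd, so that $|j\Lambda+j'D|\geq D-k\Lambda\geq D/2$. After $N$ integrations by parts, each of these integrals is at most $2^d(2/D)^N\Gamma_k$ in modulus. This proves (ii).

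\end{document}
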